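# Non-Parametric Maximum Likelihood and Indirect Inference When the Sobolev Ball Is Not Large Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based minimum distance estimators built on the maximum likelihood density estimator over a Sobolev ball of order $t$ are known to be efficient when the true density is interior to the ball. The two remaining cases are treated here. On the boundary sphere, one condition is shown to be necessary and sufficient both for the Donsker theorem and for efficiency. The condition requires the density to be *rough*. When it fails, the rate can drop to $n^{-2t/(4t+1)}$, although both models are correctly specified. Outside the ball the rate $n^{-1/2}$ is restored, and the loss of Fisher information under the best choice of distance has rank at most one.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with a density $p=p_{\theta_0}$ from a parametric family on $(0,1)$ that can be simulated but not evaluated. Gach and Pötscher (2011), henceforth GP, estimate $\theta_0$ as follows. They compute the non-parametric maximum likelihood (NPML) estimator $\hat p_n$ over the densities in a Sobolev ball of order $t>1/2$ and radius $D$. They compute the same estimator $\tilde p_k(\theta)$ from $k$ draws simulated under $\theta$, and minimize
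$$\mathbb Q_{n,k}(\theta)=\int(\hat p_n-\tilde p_k(\theta))^2\,\hat p_n^{-1}\,d\lambda. \tag{1}$$
The resulting simulation-based minimum distance (SMD) estimator is efficient if the ball contains the parametric family, $\|p\|_t<D$, and $k$ is large. The strict inequality also underlies the Donsker theorem of Nickl (2007), on which this result rests.

A user who cannot evaluate $p_\theta$ will hardly know $\|p\|_t$. We therefore ask *what the procedure does when the radius is not large enough*. One might expect it to deteriorate steadily as $D$ decreases. In fact the only radius at which the rate can be lost, given identification, is the exactly correct one.

1. Let $D=\|p\|_t$. Up to $o_P(n^{-1/2})$, the NPML-estimator differs from the empirical measure in one fixed direction, by an amount asymptotic to an explicit sequence $s_n$. The Donsker theorem holds if and only if $p$ satisfies the roughness condition (R) below (Theorem 6). If the model crosses the sphere transversally, (R) is also equivalent to efficiency of the SMD-estimator, whose exact rate is $s_n$ when $\sqrt n s_n\to\infty$ (Theorem 12). For $t\le1$, every $C^2$ density on the sphere violates (R).

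2. Let $D<\|p\|_t$, where $\|p\|_t=\infty$ is allowed. The laws sharing a given pseudo-true density form a line segment, and two distinct laws are confused by at most two radii (Theorem 3). The SMD-estimator is $\sqrt n$-asymptotically normal, already for $k\asymp n$. The best attainable information is Fisher's minus an explicit matrix of rank at most one (Theorem 10).

These results also yield an efficient estimator that needs no prior bound on $\|p\|_t$ (Corollary 13).

We turn to earlier work. The Donsker and efficiency results known to us for this NPML-estimator all concern interior densities. Nickl and Pötscher (2010) use spline projections, which involve no radius. In the Gaussian sequence model, Wei, Fang and Wainwright (2020) found the rate $n^{-2t/(4t+1)}$ near extremal points of a Sobolev ellipsoid. Shang (2026) obtained instance-specific risk bounds there by replacing the Lagrange multiplier with a deterministic one, and our $s_n$ is an analogue of his. Both papers concern quadratic loss, for which the boundary is an advantage. For smooth functionals it turns out to be harmful.

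Binding functions go back to Gouriéroux, Monfort and Renault (1993), and the link between efficiency and spanning the score to Gallant and Tauchen (1996). For finite-dimensional auxiliary models, Calzolari, Fiorentini and Sentana (2004) showed how to use the multipliers of binding constraints; see also Frazier and Renault (2020). Misspecified NPML-estimators were studied by Patilea (2001) and Jankowski (2014). Our Proposition 4 is the constrained counterpart of a delta-method argument of Hable (2012). Linearization in a penalty-dependent norm goes back to Silverman (1982) and Cox and O'Sullivan (1990).

Sections 2 and 3 fix notation and assumptions. Section 4 treats the NPML-estimator and Section 5 the SMD-estimator. Two proofs are deferred to the appendices.

## 2 Preliminaries and Notation

Let $\lambda$ be Lebesgue measure on $(0,1)$. Fix $t>1/2$ and put $b=1/(2t)\in(0,1)$. As in GP, the Sobolev space $\mathsf W^r$ carries the inner product
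$$\sum_{j\le\lfloor r\rfloor}\int f^{(j)}g^{(j)}\,d\lambda+\mathcal E_{r-\lfloor r\rfloor}\big(f^{(\lfloor r\rfloor)},g^{(\lfloor r\rfloor)}\big),\qquad \mathcal E_\alpha(f,g)=\iint\frac{(f(x)-f(y))(g(x)-g(y))}{|x-y|^{1+2\alpha}}\,dx\,dy,$$
where the last term is omitted for integer $r$. The norm is $\|\cdot\|_r$, so that $\|\cdot\|_0$ is the $L^2$-norm, and the dual norm is $\|\cdot\|_{-r}$. We write $H=\mathsf W^t$, $\langle\cdot|\cdot\rangle$ for its inner product, and $H_0$ for its subspace of functions with integral zero. Note that $\langle1|f\rangle=\int f$. Measures and densities are regarded as elements of the dual $H^*$, and $\nu f$ is the value of $\nu$ at $f$.

We use three standard facts.

**(S1)** For $r>1/2$, $\mathsf W^r$ is a multiplication algebra, compactly embedded in $C[0,1]$. Inversion maps bounded sets of functions that are uniformly bounded away from zero to bounded sets (GP, Proposition 1), and is smooth there by the Neumann series. "Positive" will mean positive on $[0,1]$.

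**(S2)** For $0\le r\le t$ we have $\|g\|_r\le C\|g\|_0^{1-r/t}\|g\|_t^{r/t}$. For integers $0\le j<t-1/2$ and all $s>0$, the Gagliardo–Nirenberg inequality gives
$$\|g^{(j)}\|_\infty^2\le Cs^{-(2j+1)b}\big(\|g\|_0^2+s\|g\|_t^2\big).$$

**(S3)** The $j$-th singular value of the embedding $H\to L^2$ is of exact order $j^{-t}$ (Edmunds and Triebel, 1996, Section 3.3).

Let $\mathcal M$ be the set of probability measures on $[0,1]$, and $\mathcal M_+$ the set of those satisfying $P\ge c\lambda$ for some $c>0$. By (S1), $\|\cdot\|_{-t}$ metrizes weak convergence on $\mathcal M$. For $r>1/2$, the empirical process $\sqrt n(\mathbb P_n-P)$ converges in the Hilbert space $(\mathsf W^r)^*$ to the $P$-Brownian bridge $\mathbb G$, because point masses have bounded norm.

We write $Y_n\asymp_P a_n$ if $Y_n/a_n$ and $a_n/Y_n$ are both $O_P(1)$, and "w.h.p." for "with probability tending to one". Probabilities are outer probabilities where necessary.

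## 3 The Framework and Assumptions

For $D>1$ let
$$\mathcal P_D=\Big\{q\in H:\ q\ge0,\ \int q\,d\lambda=1,\ \|q\|_t\le D\Big\}.$$
This is the auxiliary model of GP with lower bound $\zeta=0$. It is compact in the sup-norm. The maximizer $\hat p_n$ of $\mathbb P_n\log q$ over $\mathcal P_D$ is unique and satisfies $\|\hat p_n\|_t=D$ (GP, Proposition 2 and Theorem 5).

The parametric model consists of laws $P_\theta$ with densities $p_\theta$, indexed by a compact set $\Theta\subset\mathbb R^m$. Let $V_1,V_2,\dots$ be i.i.d. with law $\mu$, independent of the data, and suppose that $\rho(V_i,\theta)$ has law $P_\theta$. Let $\mathbb P_{k,\theta}$ be the empirical measure of $\rho(V_1,\theta),\dots,\rho(V_k,\theta)$, and $\tilde p_k(\theta)$ the corresponding NPML-estimator. The SMD-estimator $\hat\theta_{n,k}$ is any minimizer of (1). Section 5 uses the following assumptions.

**Assumption A.1.** The data have law $P=P_{\theta_0}$ and density $p$, with $\theta_0$ interior to $\Theta$, and $\inf_{x,\theta}p_\theta(x)>0$. The map $\theta\mapsto p_\theta\in H^*$ is differentiable at $\theta_0$ with derivative $\dot p=\dot\ell p$, where $\dot\ell\in L^2(P)^m$ and $I=P\dot\ell\dot\ell^\top$ is non-singular.

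**Assumption A.2.** $|\rho(v,\theta)-\rho(v,\theta')|\le L(v)|\theta-\theta'|^\alpha$, where $0<\alpha\le1$ and $L$ has a finite $\mu$-moment of some positive order.

**Assumption A.3.** Near $\theta_0$, the map $\theta\mapsto p_\theta$ takes values in $H$, and it is differentiable at $\theta_0$ as a map into $H$.

Assumptions A.1 and A.2 allow discontinuous and unbounded densities. Assumption A.3 is needed only when $p\in\mathcal P_D$. We call an estimator *efficient* if $\sqrt n(\hat\theta-\theta_0)\rightsquigarrow N(0,I^{-1})$.

Under A.2 the class $\{f(\rho(\cdot,\theta)):\|f\|_r\le1,\ \theta\in\Theta\}$ is $\mu$-Donsker for every $r>1/2$ (GP, Proposition 11(a)). Hence
$$\sup_\theta\|\mathbb P_{k,\theta}-P_\theta\|_{-r}=O_P(k^{-1/2}). \tag{2}$$
The unit ball of $H$ is equicontinuous. Asymptotic equicontinuity of the empirical process therefore gives, for any random $\theta\to\theta_0$ in probability,
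$$\|(\mathbb P_{k,\theta}-P_\theta)-(\mathbb P_{k,\theta_0}-P_{\theta_0})\|_{-t}=o_P(k^{-1/2}). \tag{3}$$

## 4 Non-Parametric Maximum Likelihood Estimators

### 4.1 The Binding Function

For a density $q\in H$ define $N_q\in H^*$ by
$$N_qf=\langle q|qf\rangle-\|q\|_t^2\int qf\,d\lambda .$$
By (S1), $q\mapsto N_q$ is Lipschitz on bounded sets. For positive $q$,
$$N_q1=0,\qquad N_q(1/q)=1-\|q\|_t^2,\qquad N_q(g/q)=\langle q|g\rangle\quad(g\in H_0). \tag{4}$$

**Lemma 1.** *Let $P\in\mathcal M$ and let $q\in\mathcal P_D$ be positive. Then $q$ maximizes $P\log(\cdot)$ over $\mathcal P_D$ if and only if*
$$P=q+sN_q\quad\text{for some }s\ge0\text{ with }s(D-\|q\|_t)=0. \tag{5}$$
*In that case $s=(1-P(1/q))/(D^2-1)$, and $q$ also maximizes $P\log(\cdot)-\frac s2\|\cdot\|_t^2$ over all densities in $H$.*

**Proof.** The identity $P=q+sN_q$ is equivalent to
$$P(g/q)=s\langle q|g\rangle\quad\text{for all }g\in H_0. \tag{6}$$
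To see this, use (4) in one direction and substitute $g=q(f-\int qf)$ in the other. Necessity of (5) is now Lagrange's rule, since $\langle q|\cdot\rangle\ne0$ on $H_0$ when $\|q\|_t=D>1$. Conversely, (6) gives for every density $\bar q\in H$
$$P\log(\bar q/q)\le P\big((\bar q-q)/q\big)=s\langle q|\bar q-q\rangle\le\tfrac s2\big(\|\bar q\|_t^2-\|q\|_t^2\big).$$
This proves both maximum properties. Evaluating (5) at $1/q$ gives the formula for $s$. ∎

**Proposition 2.** *Let $P\in\mathcal M_+$.*

*(a) The function $P\log(\cdot)$ has a unique maximizer $\Pi(P)=\Pi_D(P)$ over $\mathcal P_D$, and this maximizer is positive.*

*(b) If $P_j\in\mathcal M$ converge weakly to $P$, and $q_j$ maximizes $P_j\log(\cdot)$ over $\mathcal P_D$, then $q_j\to\Pi(P)$ uniformly.*

The proof is in Appendix A. We call $\Pi$ the *binding function*. For data from $P\in\mathcal M_+$, it follows that $\hat p_n$ is positive w.h.p., and then
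$$\mathbb P_n=\hat p_n+\hat s_nN_{\hat p_n},\qquad \hat s_n=\frac{1-\mathbb P_n(1/\hat p_n)}{D^2-1}. \tag{7}$$

**Theorem 3.** *(a) Let $q\in\mathcal P_D$ be positive. The set $\{P\in\mathcal M_+:\Pi(P)=q\}$ equals $\{q\}$ if $\|q\|_t<D$. It equals $\mathcal M_+\cap\{q+sN_q:s\ge0\}$ if $\|q\|_t=D$.*

*(b) For distinct $P,P'\in\mathcal M_+$, there are at most two radii $D>1$ with $\Pi_D(P)=\Pi_D(P')$.*

**Proof.** Part (a) follows from Lemma 1 and Proposition 2(a).

For (b), suppose that $\Pi_{D_i}(P)=\Pi_{D_i}(P')=q_i$ for three distinct radii. By (a), $\|q_i\|_t=D_i$ and $N_{q_i}=b_i(P-P')$ for some real $b_i$. By (5), the three distinct densities $q_i$ then lie on the line through $P$ and $P'$. Thus $P-P'$ is a multiple of $q_1-q_2$. It has a continuous density $g$ with integral zero, which vanishes at some point $x_0$.

The definition of $N_{q_i}$ gives
$$\langle q_i|f\rangle=\int\big(D_i^2+b_i\,g/q_i\big)f\,d\lambda\qquad(f\in H).$$
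After relabelling, $q_2=\gamma q_1+(1-\gamma)q_3$ with $0<\gamma<1$. The continuous functions $D_i^2+b_ig/q_i$ must satisfy the same relation. At $x_0$ it reads $D_2^2=\gamma D_1^2+(1-\gamma)D_3^2$, which contradicts the strict convexity of $\|\cdot\|_t^2$. ∎

### 4.2 Laws Outside the Ball

Let $P\in\mathcal M_+$ have no density in $\mathcal P_D$, and put $q=\Pi(P)$. Then $s>0$ in (5), so that $\|q\|_t=D$ and $N_q=(P-q)/s$. Set
$$E=\{g\in H_0:\langle q|g\rangle=0\},\qquad A(h,g)=P(hg/q^2)+s\langle h|g\rangle .$$
The form $A$ is an inner product equivalent to that of $H$. Define the bounded operator $T:H^*\to E$ by
$$A(T\nu,g)=\nu(g/q)\qquad\text{for all }g\in E.$$

**Proposition 4.** *(a) For every $P'\in\mathcal M$ close to $P$, the function $P'\log(\cdot)$ has a maximizer over $\mathcal P_D$ equal to $q+T(P'-P)+O(\|P'-P\|_{-t}^2)$ in $H$. In particular, $\sqrt n(\hat p_n-q)\rightsquigarrow T\mathbb G$ in $H$.*

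*(b) The kernel of $T$ is spanned by $P$ and $q$.*

**Proof.** (a) Near $(P,0,s)\in H^*\times H_0\times\mathbb R$, consider the smooth map into $H_0^*\times\mathbb R$ given by
$$(\nu,h,\sigma)\mapsto\Big(\nu\big(\cdot/(q+h)\big)-\sigma\langle q+h|\cdot\rangle,\ \ \|q+h\|_t^2-D^2\Big).$$
It vanishes at $(P,0,s)$ by (6). Its partial derivative there with respect to $(h,\sigma)$ is
$$(h,\sigma)\mapsto\big(-A(h,\cdot)-\sigma\langle q|\cdot\rangle,\ 2\langle q|h\rangle\big).$$
This is invertible, because $A$ is an equivalent inner product and $\langle q|\cdot\rangle\ne0$ on $H_0$. The implicit function theorem gives a smooth solution $(h(\nu),\sigma(\nu))$, and the derivative of $h$ at $P$ is $T$. For $\nu=P'$ near $P$, both $q+h$ and $\sigma$ are positive, so Lemma 1 applies.

(b) The kernel is the annihilator of $\{g/q:g\in E\}$, a closed subspace of codimension two in $H$. By (6) it contains $P$ and $q$, and these are linearly independent. ∎

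### 4.3 The Lagrange Multiplier for Densities in the Ball

In Sections 4.3 and 4.4, $P$ has a positive density $p\in\mathcal P_D$. Put
$$\|g\|_{(s)}^2=\int g^2/p\,d\lambda+s\|g\|_t^2,\qquad R(s)=\sup_{0\ne g\in H_0}\frac{\langle p|g\rangle^2}{\|g\|_{(s)}^2}.$$
By the spectral theorem, $H_0$ has an orthogonal basis $(e_j)$ with $\int e_ie_j/p=\delta_{ij}$. By (S3) and the min–max principle, it can be ordered so that $\omega_j:=\|e_j\|_t^2\asymp j^{2t}$. With $c_j=\langle p|e_j\rangle$ we have
$$p=1+\sum_jc_j\omega_j^{-1}e_j,\qquad R(s)=\sum_j\frac{c_j^2}{1+s\omega_j}.$$
Define
$$B(s)=D^2-1-\sum_j\frac{c_j^2}{\omega_j(1+s\omega_j)^2},\qquad \Lambda(s)=\sum_j\frac{\omega_j}{(1+s\omega_j)^2}.$$
Here $B(s)$ is the room left in the ball after $p$ has been smoothed with penalty $s$, and $\Lambda(s)/n$ is the room taken up by noise.

Termwise comparison gives
$$sR(s)\le B(s)-\big(D^2-\|p\|_t^2\big)\le2sR(s). \tag{8}$$
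Since $\omega_j\asymp j^{2t}$, we have for $0<s\le1$
$$\sum_j(1+s\omega_j)^{-1}\asymp s^{-b},\qquad\Lambda(s)\asymp-s\Lambda'(s)\asymp s^{-1-b}. \tag{9}$$
The function $B$ is positive and non-decreasing, with $s\lesssim B(s)\le D^2$ for $s\le1$. The function $\Lambda$ decreases from $\infty$ to $0$. Hence the equation
$$nB(s_n)=\Lambda(s_n)$$
has a unique solution, and $s_n\downarrow0$. Put $B_n=B(s_n)$ and $\tau_n^2=n^{-1}s_n^{-b}$. Then (9) yields
$$n^{-\frac{2t}{2t+1}}\lesssim s_n\lesssim n^{-\frac{2t}{4t+1}},\qquad\tau_n^2\asymp s_nB_n,\qquad n^{-1/2}+s_n\lesssim\tau_n\lesssim n^{-\frac t{2t+1}}. \tag{10}$$

**Theorem 5.** *We have $\hat s_n/s_n\to1$ in probability, and $\|\hat p_n-p\|_{(s_n)}=O_P(\tau_n)$.*

**Proof.** Write $\|\cdot\|_*=\|\cdot\|_{(s_n)}$ and let $s$ range over $[s_n/2,2s_n]$. For such $s$, the norms $\|\cdot\|_{(s)}$ and $\|\cdot\|_*$ are uniformly equivalent, and $R(s)\lesssim B_n/s_n$ by (8).

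*Step 1: Linearization.* For $g\in H_0$ let
$$F_s(g)=\mathbb P_n\log(1+g/p)-s\langle p|g\rangle-\tfrac s2\|g\|_t^2,\qquad G_s(g)=\mathbb P_n(g/p)-s\langle p|g\rangle-\tfrac12\|g\|_{(s)}^2,$$
with $F_s(g)=-\infty$ unless $p+g\ge0$. Up to a constant, $F_s$ is the penalized log-likelihood at $p+g$.

The variables $z_j=\mathbb P_n(e_j/p)$ are centred, with $\mathrm Ez_iz_j=\delta_{ij}/n$. We have
$$G_s(g)=G_s(h_s)-\tfrac12\|g-h_s\|_{(s)}^2,\qquad h_s=\sum_j\frac{z_j-sc_j}{1+s\omega_j}\,e_j .$$
By (9) and (10),
$$\sup_s\|h_s\|_*^2\lesssim\sum_j\frac{z_j^2}{1+s_n\omega_j}+s_n^2R(s_n)=O_P(\tau_n^2).$$

By (S2), $\|g\|_\infty^2\le Cs_n^{-b}\|g\|_*^2$. Equivalently,
$$K(x):=\sum_j\frac{e_j(x)^2}{1+s_n\omega_j}\le Cs_n^{-b}.$$
Put $\varepsilon_n=n^{-1/2}s_n^{-b}$. This tends to zero by (10), because $t>1/2$. The quadratic form $g\mapsto(\mathbb P_n-P)(g^2/p^2)$ on $(H_0,\|\cdot\|_*)$ has expected squared Hilbert–Schmidt norm at most $n^{-1}P(K^2/p^4)=O(\varepsilon_n^2)$. Moreover, $\|g\|_*\le M\tau_n$ implies $\|g\|_\infty\le CM\varepsilon_n$. Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$, it follows for every $M$ that
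$$\sup_s\ \sup_{\|g\|_*\le M\tau_n}|F_s(g)-G_s(g)|=o_P(\tau_n^2).$$

We now use the concavity argument of Hjort and Pollard (1993). For each $\delta>0$, w.h.p. and simultaneously for all $s$, we have $F_s<F_s(h_s)$ on the sphere $\|g-h_s\|_*=\delta\tau_n$. The strictly concave function $F_s$ then has a unique maximizer $g_s$, which lies inside this sphere. Thus
$$\sup_s\|g_s-h_s\|_*=o_P(\tau_n). \tag{11}$$

*Step 2: The norm of the penalized estimator.* Fix $\gamma\in[1/2,2]$ and let $s=\gamma s_n$. With $\Delta=g_s-h_s$, (10) and (11) give
$$|\langle p|\Delta\rangle|\le R(s_n)^{1/2}\|\Delta\|_*=o_P(B_n),\qquad\|\Delta\|_t^2=o_P(B_n),\qquad\|h_s\|_t^2=O_P(B_n).$$
Hence $\|p+g_s\|_t^2=\|p+h_s\|_t^2+o_P(B_n)$. With $d_j=\omega_j(1+s\omega_j)^{-2}$, direct calculation gives
$$\|p+h_s\|_t^2-D^2=-B(s)+2\sum_j\frac{c_jz_j}{(1+s\omega_j)^2}+\sum_jd_jz_j^2 .$$

The first sum is centred, with variance at most $R(s)/n\lesssim B_n^2s_n^b$. The second has mean $\Lambda(s)/n$. It is a degenerate $V$-statistic whose kernel has second moment $\sum d_j^2\le\Lambda(s)/s$ and is bounded on the diagonal by $CK/s$. Its variance is therefore at most
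$$Cn^{-2}s_n^{-2-b}+Cn^{-3}s_n^{-2-2b}\lesssim B_n^2\,(s_n^b+n^{-1}).$$
Consequently,
$$\|p+g_s\|_t^2-D^2=\Lambda(s)/n-B(s)+o_P(B_n). \tag{12}$$

*Step 3: Conclusion.* By (9), $-s\Lambda'(s)/\Lambda(s)$ is bounded away from zero, and $B$ is non-decreasing. So (12) shows that w.h.p. $\|p+g_s\|_t<D$ if $\gamma>1$, and $\|p+g_s\|_t>D$ if $\gamma<1$.

By Lemma 1, $\hat p_n-p$ maximizes $F_{\hat s_n}$. Adding the optimality inequalities for $F_s$ and $F_{\hat s_n}$, and using $\|\hat p_n\|_t=D$, we obtain
$$(s-\hat s_n)\big(D^2-\|p+g_s\|_t^2\big)\ge0 .$$
Since $\gamma$ may be arbitrarily close to $1$, this proves $\hat s_n/s_n\to1$. W.h.p. we then have $\hat p_n-p=g_{\hat s_n}$, and (11) gives the second claim. ∎

### 4.4 Donsker-type Theorems on the Sphere

The decisive condition is
$$s^{1/(2t)}R(s)\to\infty\qquad\text{as }s\downarrow0. \tag{R}$$
The smoother $p$ is, the faster the $c_j$ decay and the smaller $R$ is. Thus (R) is a lower bound on roughness.

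**Theorem 6.** *(a) $\|\hat p_n-\mathbb P_n\|_{-t}\asymp_Ps_n$. If $\|p\|_t<D$, then $s_n\asymp n^{-2t/(2t+1)}$.*

*(b) If $\|p\|_t=D$, then $\|\hat p_n-p\|_t\to0$ in probability, and in $H^*$*
$$\sqrt n(\hat p_n-p)=\sqrt n(\mathbb P_n-P)-\sqrt n\,\hat s_nN_p+o_P(1).$$

*(c) If $\|p\|_t=D$, the following are equivalent: (i) $\sqrt n(\hat p_n-p)\rightsquigarrow\mathbb G$ in $H^*$; (ii) $\sqrt ns_n\to0$; (iii) condition (R).*

**Proof.** (a) By (S1) and the second identity in (4), $\|N_{\hat p_n}\|_{-t}\asymp_P1$. Now apply (7) and Theorem 5. If $\|p\|_t<D$, then $B_n\asymp1$, and (9) gives the order of $s_n$.

(b) On the sphere $B_n\to0$, by dominated convergence. Theorem 5 gives $\|\hat p_n-p\|_t=O_P(B_n^{1/2})$. Therefore
$$\hat s_n\|N_{\hat p_n}-N_p\|_{-t}=O_P\big(s_nB_n^{1/2}\big)=O_P\big(n^{-1/2}s_n^{(1-b)/2}\big)=o_P(n^{-1/2}),$$
and (7) yields the expansion.

(c) By (b), (ii) implies (i). If (ii) fails, then $\sqrt ns_n\to c\in(0,\infty]$ along a subsequence. Evaluating (b) at $1/p$ shows that (i) fails, since $N_p(1/p)=1-D^2\ne0$.

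Next, (8) and (9) give
$$ns_n^2\asymp\frac1{s_n^bR(s_n)}. \tag{13}$$
So (iii) implies (ii), and (ii) implies (R) along the sequence $s_n$. Now $\Lambda(s_{n+1})\le2nB(s_n)=2\Lambda(s_n)$, whence $s_{n+1}\gtrsim s_n$. As $R$ is monotone, (R) along $s_n$ implies (R). ∎

Part (a) also identifies the exact order of the remainder in Nickl's (2007) theorem over the unit ball of $H$. The next result, proved in Appendix B, evaluates $s_n$.

**Proposition 7.** *Let $\|p\|_t=D$.*

*(a) If $\langle p|\cdot\rangle$ is given by a finite signed measure, then (R) fails. If it is given by an integrable function, then $\sqrt ns_n\to\infty$. If it is given by a square-integrable function, then $s_n\asymp n^{-2t/(4t+1)}$.*

*(b) If $t<1$ and $p\in C^2[0,1]$, then $\sqrt ns_n\to\infty$.*

*(c) Let $t$ be an integer and $p\in C^{2t}[0,1]$, so that integration by parts gives*
$$\langle p|g\rangle=\int\phi g\,d\lambda+\sum_{i<t}\big(\alpha_ig^{(i)}(0)+\beta_ig^{(i)}(1)\big)$$
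*with continuous $\phi$. If all boundary terms vanish, then $s_n\asymp n^{-2t/(4t+1)}$. Otherwise $s_n\asymp n^{-t/(2t-j)}$, where $j$ is the largest index with $(\alpha_j,\beta_j)\ne0$. In particular, (R) holds if and only if $(\alpha_i,\beta_i)\ne0$ for some $i\ge1$.*

**Remark 8.** If a density $p$ on the sphere equals $\Pi(P')$ for some other law $P'$, then $N_p$ is a finite signed measure, and so is $\langle p|\cdot\rangle$. Hence the Donsker theorem fails at every density that is the pseudo-true value of a law outside the ball.

## 5 Simulation-Based Minimum Distance Estimators

Write $q_\theta=\Pi(P_\theta)$ and $q=q_{\theta_0}$. Identification takes the following form.

**Assumption A.4.** $q_\theta\ne q$ for $\theta\ne\theta_0$. If $\|q\|_t=D$, then $N_q$ is not a linear combination of the components of $\dot p$.

Suppose that $P_\theta\ne P$ for $\theta\ne\theta_0$. By Theorem 3(a), A.4 is then automatic if $\|p\|_t<D$. Otherwise it says only that the model neither meets the half-line $\{q+sN_q:s\ge0\}$ a second time nor is tangent to it.

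### 5.1 Consistency of SMD-Estimators

**Lemma 9.** *Suppose A.1 and A.2 hold.*

*(a) The map $\theta\mapsto q_\theta$ is sup-norm continuous, $\inf_{x,\theta}q_\theta(x)>0$, and $\sup_\theta\|\tilde p_k(\theta)-q_\theta\|_\infty\to0$ in probability.*

*(b) For $1/2<r<t$, $\ \sup_\theta\|\tilde p_k(\theta)-q_\theta\|_0=O_P(k^{-t/(2t+2r)})$.*

*(c) Under A.4, $\hat\theta_{n,k}\to\theta_0$ in probability as $\min(n,k)\to\infty$.*

**Proof.** (a) By A.2, $\theta\mapsto P_\theta$ is weakly continuous, so its range is a compact subset of $\mathcal M_+$. The claims follow from Proposition 2, (2) and a subsequence argument.

(b) Put $\tilde p=\tilde p_k(\theta)$ and $d=\tilde p-q_\theta$. The two maximum properties give $P_\theta(d/q_\theta)\le0\le\mathbb P_{k,\theta}(d/\tilde p)$. Hence, w.h.p. and uniformly in $\theta$,
$$c\|d\|_0^2\le P_\theta(d/q_\theta-d/\tilde p)\le(\mathbb P_{k,\theta}-P_\theta)(d/\tilde p)\le C\|\mathbb P_{k,\theta}-P_\theta\|_{-r}\,\|d\|_0^{1-r/t}.$$
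The last step uses (S1), (S2) and $\|d\|_t\le2D$. Now apply (2).

(c) By (a), $\mathbb Q_{n,k}$ converges uniformly to the continuous function $\int(q-q_\theta)^2/q$, whose only zero is $\theta_0$. ∎

### 5.2 Asymptotic Normality Outside the Ball

When the auxiliary model is misspecified, the Fisher metric has no special status. We therefore also consider the minimizer $\hat\theta^W_{n,k}$ of $W(d,d)$, where $d=\hat p_n-\tilde p_k(\theta)$ and $W$ is any inner product on $L^2$ equivalent to the usual one.

**Theorem 10.** *Suppose A.1, A.2 and A.4 hold, $P$ has no density in $\mathcal P_D$, and $k/n\to\kappa\in(0,\infty]$.*

*(a) Let $\dot q=T\dot p$ and $J=W(\dot q,\dot q^\top)$. Define $\psi_W\in H^m$ by $\nu\psi_W=J^{-1}W(\dot q,T\nu)$ for $\nu\in H^*$. Then*
$$\sqrt n(\hat\theta^W_{n,k}-\theta_0)\rightsquigarrow N\big(0,(1+\kappa^{-1})\Sigma_W\big),\qquad\Sigma_W=P\psi_W\psi_W^\top .$$
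*The same holds for $\hat\theta_{n,k}$, with $W(f,g)=\int fg/q$.*

*(b) The matrix*
$$I_*=I-\frac{\big(\int\dot\ell q\,d\lambda\big)\big(\int\dot\ell q\,d\lambda\big)^\top}{\int(p-q)^2/p\,d\lambda}$$
*is positive definite. We have $\Sigma_W\ge I_*^{-1}$ for every $W$, and $\Sigma_W$ comes arbitrarily close to $I_*^{-1}$ for suitable $W$.*

**Proof.** (a) By Proposition 4(b), the only elements of $\ker T$ with total mass zero are the multiples of $N_q$. So A.4 makes the components of $\dot q$ linearly independent, and $J$ is invertible. Also $P\psi_W=\int q\psi_W=0$.

Consistency follows as in Lemma 9(c), and we continue as in Pakes and Pollard (1989). Put $\nu_n=\mathbb P_n-\mathbb P_{k,\theta_0}$. By (3), A.1 and Proposition 4(a), every random $u=o_P(1)$ satisfies
$$\hat p_n-\tilde p_k(\theta_0+u)=T\nu_n-u^\top\dot q+o_P(n^{-1/2}+|u|)\quad\text{in }H .$$
Comparing $\hat u=\hat\theta^W_{n,k}-\theta_0$ with $u=0$ shows that $\hat u=O_P(n^{-1/2})$. For $u=O_P(n^{-1/2})$, the objective function equals
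$$(u-\nu_n\psi_W)^\top J(u-\nu_n\psi_W)+o_P(1/n)$$
plus a term free of $u$. Comparing $\hat u$ with $u=\nu_n\psi_W$ gives $\hat u=\nu_n\psi_W+o_P(n^{-1/2})$. The limit law follows from the independence of the two samples. The argument also covers (1), since $1/\hat p_n\to1/q$ uniformly.

(b) Let $\eta=1-q/p$. This function is bounded and $P$-centred, and $\eta p$ is a non-zero multiple of $N_q$. Put
$$\ell_*=\dot\ell-\eta\,P(\dot\ell\eta)/P\eta^2 .$$
Then $P\ell_*\ell_*^\top=I_*$, which is non-singular by A.4. By definition $P\psi_W\dot\ell^\top$ is the identity matrix, and $P\psi_W\eta=0$. So $P\psi_W\ell_*^\top$ is the identity as well, and the Cauchy–Schwarz inequality gives $\Sigma_W\ge I_*^{-1}$.

Let $L_0^2(P)$ be the space of centred elements of $L^2(P)$, and define $S:L^2_0(P)\to L^2(\lambda)$ by $Sf=T(fp)$. This operator is bounded and its kernel is spanned by $\eta$. The range of $S^*$ is therefore dense in $\eta^\perp$. Choose $\phi\in L^2(\lambda)^m$ with $S^*\phi$ close to $\ell_*$. Then $M=\int\phi\dot q^\top=P(S^*\phi\,\dot\ell^\top)$ is close to $I_*$. For
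$$W(f,g)=\Big(\int\phi f\Big)^{\!\top}\int\phi g+\varepsilon\int fg,$$
we have $\psi_W\to M^{-1}S^*\phi$ in $L^2(P)$ as $\varepsilon\downarrow0$. This limit is close to $I_*^{-1}\ell_*$, whose covariance matrix is $I_*^{-1}$. ∎

### 5.3 Rates and Efficiency on the Sphere

Now let $p\in\mathcal P_D$ and assume A.3. Put
$$a=\langle p|\dot p\rangle=\tfrac12\nabla_\theta\|p_\theta\|_t^2\Big|_{\theta=\theta_0},\qquad w_u=q_{\theta_0+u}-p_{\theta_0+u}.$$
If $\|p\|_t=D$ and $a\ne0$, part of the model near $\theta_0$ lies outside the ball, and there $w_u\ne0$. The next lemma controls this distortion.

**Lemma 11.** *Suppose A.1 and A.3 hold and $\|p\|_t=D$. There are constants $c_*,C>0$ such that*
$$\|w_u\|_0\le C|u|\,R(s)^{-1/2}\qquad\text{whenever }0<s\le1\text{ and }|u|\le c_*sR(s).$$

**Proof.** Write $R=R(s)$ and $\theta=\theta_0+u$. By (8), $sR\le D^2$. So for small $c_*$ we have $\|p_\theta-p\|_t\le L|u|$ with a fixed constant $L$. The function $y=\sum c_j(1+s\omega_j)^{-1}e_j$ satisfies $\langle p|y\rangle=\|y\|_{(s)}^2=R$. Put
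$$\bar q=p_\theta-2DL|u|\,y/R .$$
Then $\|\bar q-p\|_t\le3DL|u|(sR)^{-1/2}\le3D^2Lc_*$, and
$$\|\bar q\|_t^2-D^2=2\langle p|\bar q-p\rangle+\|\bar q-p\|_t^2\le-2DL|u|+9D^2L^2c_*|u| .$$
For small $c_*$, it follows that $\bar q\in\mathcal P_D$ and $\bar q\ge\frac12\min p$.

The densities $p_\theta$ and $q_\theta$ are uniformly bounded. The Kullback–Leibler divergence lies between the squared Hellinger distance and the $\chi^2$-divergence, and $q_\theta$ minimizes it over $\mathcal P_D$. Therefore
$$\|w_u\|_0^2\lesssim\int p_\theta\log\frac{p_\theta}{q_\theta}\le\int p_\theta\log\frac{p_\theta}{\bar q}\le\int\frac{(p_\theta-\bar q)^2}{\bar q}\lesssim\frac{|u|^2}{R}.\qquad∎$$

**Theorem 12.** *Suppose A.1–A.4 hold, and $k\ge n^\beta$ for some $\beta>1+1/t$.*

*(a) If $\|p\|_t<D$, then $\hat\theta_{n,k}$ is efficient.*

*(b) Let $\|p\|_t=D$ and $a\ne0$. Then $\hat\theta_{n,k}-\theta_0=O_P(n^{-1/2}+s_n)$, and $\hat\theta_{n,k}$ is efficient if and only if (R) holds. If $\sqrt ns_n\to\infty$, then*
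$$|\hat\theta_{n,k}-\theta_0|\asymp_Ps_n .$$

**Proof.** Put $\hat u=\hat\theta_{n,k}-\theta_0$ and $\delta_n=n^{-1/2}+s_n$. In case (a), $w_u=0$ for small $u$.

*Step 1: $\hat u=O_P(\tau_n)$.* Let $\epsilon_k=\sup_\theta\|\tilde p_k(\theta)-q_\theta\|_0$. Lemma 9(b), with $r$ close to $1/2$, gives $\epsilon_k=o_P(n^{-(t+1)/(2t+1)})$. By (10),
$$\epsilon_k\tau_n+\epsilon_k^2=o_P(1/n). \tag{14}$$
Theorem 5 and the inequality $\mathbb Q_{n,k}(\hat\theta_{n,k})\le\mathbb Q_{n,k}(\theta_0)$ now give $\|q_{\theta_0+\hat u}-p\|_0=O_P(\tau_n)$. By consistency, it suffices to show that $\|q_{\theta_0+u}-p\|_0\ge c|u|$ for small $u$.

In case (a) this is clear. In case (b), $q_\theta\to p$ uniformly as $\theta\to\theta_0$, hence weakly in $H$. The convergence is in norm, because $\|q_\theta\|_t\le\|p\|_t$. If $\sigma_u$ denotes the multiplier of $P_{\theta_0+u}$, then (5) gives
$$q_{\theta_0+u}-p=u^\top\dot p-\sigma_uN_p+o(|u|+\sigma_u)\quad\text{in }H^*.$$
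The linear independence in A.4 yields the required bound.

*Step 2: Expansion of the objective function.* We claim that every random $u=O_P(\tau_n)$ satisfies
$$\mathbb Q_{n,k}(\theta_0+u)-\mathbb Q_{n,k}(\theta_0)=u^\top Iu-2u^\top Iu^*+O_P(\tau_n\|w_u\|_0)+o_P(\delta_n^2+|u|^2), \tag{15}$$
where $u^*=I^{-1}(\mathbb P_n\dot\ell-s_na)$.

By Lemma 11 with $s=1$, $\|w_u\|_0=O(|u|)$. Hence $\hat p_n$, $p_\theta$ and $q_\theta$, with $\theta=\theta_0+u$, are all within $O_P(\tau_n)$ of $p$ in $L^2$. Replacing $\tilde p_k(\cdot)$ by $q_\cdot$ costs $o_P(1/n)$, by (14). Replacing $q_\theta$ by $p_\theta$ then costs $O_P(\tau_n\|w_u\|_0)$. With $d=p_\theta-p$, what remains is
$$\int d^2/\hat p_n-2\int(\hat p_n-p)\,d/\hat p_n .$$
The first term is $u^\top Iu+o_P(|u|^2)$. By (4) and (7),
$$\int(\hat p_n-p)\,d/\hat p_n=(\mathbb P_n-P)(d/\hat p_n)-\hat s_n\langle\hat p_n|d\rangle .$$
Fix $1/2<r<t$. In probability, $\hat p_n\to p$ in $\mathsf W^r$ and weakly in $H$. Thus $\|d/\hat p_n-u^\top\dot\ell\|_r=o_P(|u|)$ and $\langle\hat p_n|d\rangle=a^\top u+o_P(|u|)$. Since $\|\mathbb P_n-P\|_{-r}=O_P(n^{-1/2})$ and $\hat s_n/s_n\to1$, this proves (15).

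*Step 3: Rate and sufficiency.* We next show that
$$\tau_n\|w_u\|_0=O_P(s_n|u|). \tag{16}$$
Only case (b) needs an argument, and there $\tau_n\asymp s_nR(s_n)^{1/2}$. If $R$ is bounded, (16) follows from $\|w_u\|_0=O(|u|)$. If $R$ is unbounded, then $\tau_n=o(s_nR(s_n))$. So Lemma 11 applies w.h.p. with $s=s_n$ and gives (16).

Comparing $\hat u$ with $0$ in (15) now shows that $\hat u=O_P(\delta_n)$. By Theorem 6, $\sqrt ns_n\to0$ in case (a), and also in case (b) under (R). The remainders in (15) are then $o_P(1/n)$ at both $\hat u$ and $u^*$. Comparing these two points gives
$$\hat u=u^*+o_P(n^{-1/2})=I^{-1}\mathbb P_n\dot\ell+o_P(n^{-1/2}),$$
which implies efficiency.

*Step 4: Lower bound and necessity.* Consider case (b), and put $\sigma^2=a^\top I^{-1}a>0$. For each $\varepsilon>0$, A.3 implies that
$$w_u=0\quad\text{for all sufficiently small }u\text{ with }a^\top u\le-\varepsilon|u|, \tag{17}$$
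because $p_{\theta_0+u}$ then lies in the ball. If (R) fails, then $\sqrt ns_n\to c\in(0,\infty]$ along a subsequence, to which we pass.

Suppose $c=\infty$. Then $u^*=-s_nI^{-1}a+o_P(s_n)$, so $w_{u^*}=0$ w.h.p. by (17). At $u^*$, the difference (15) equals $-s_n^2(\sigma^2+o_P(1))$. At any $u=o_P(s_n)$ it is $o_P(s_n^2)$, by (16). Hence $\Pr(|\hat u|\le\gamma_ns_n)\to0$ for every sequence $\gamma_n\to0$. This means that $s_n/|\hat u|=O_P(1)$, which proves the last claim and excludes efficiency.

Suppose $c<\infty$. For $\varepsilon,M>0$ consider the event
$$\sqrt n\,a^\top\hat u\le-\varepsilon,\qquad\sqrt n\,(|\hat u|+|u^*|)\le M .$$
For a sufficiently small fixed $\gamma\in(0,1)$, (17) applies on this event to both $\hat u$ and $\hat u+\gamma(u^*-\hat u)$. Comparing these two points in (15) gives
$$\big(1-(1-\gamma)^2\big)\,(\hat u-u^*)^\top I(\hat u-u^*)\le o_P(1/n).$$
So $\sqrt n(\hat u-u^*)=o_P(1)$ on the event. Now $\sqrt n\,a^\top u^*\rightsquigarrow N(-c\sigma^2,\sigma^2)$. Letting $M\to\infty$, we obtain for $\varepsilon<c\sigma^2/4$
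$$\limsup\Pr\big(\sqrt n\,a^\top\hat u\in[-2\varepsilon,-\varepsilon]\big)\le N(-c\sigma^2,\sigma^2)\big([-2\varepsilon,-\varepsilon]\big)<N(0,\sigma^2)\big([-2\varepsilon,-\varepsilon]\big).$$
Thus $\hat\theta_{n,k}$ is not efficient. ∎

The multiplier in (7) is observable, so it can be used to choose the radius.

**Corollary 13.** *Suppose A.1–A.3 hold, $P_\theta\ne P$ for $\theta\ne\theta_0$, and $k$ is as in Theorem 12. Let $\hat D-1$ be the smallest integer radius $D\ge2$ for which $\hat p_n$ is positive and $\hat s_n\le n^{-1/3}$. Then the SMD-estimator with radius $\hat D$ is efficient.*

**Proof.** For each of the finitely many integers $2\le D<\|p\|_t$, Proposition 2 and (7) show that $\hat s_n$ has a positive limit. For the first integer $D\ge\max(2,\|p\|_t)$, Theorem 5 and (10) give $\hat s_n=O_P(n^{-2t/(4t+1)})=o_P(n^{-1/3})$. So w.h.p. $\hat D$ equals a fixed integer greater than $\|p\|_t$, and Theorem 12(a) applies. ∎

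**Example 14.** Let $t=1$ and $p_\theta(x)=1+\theta\cos\pi x$ for $|\theta|\le1/2$, simulated by the quantile transform. Let $0<|\theta_0|<1/2$, $D_0=\|p\|_1$ and $k=n^3$. Assumptions A.1–A.3 hold, and $a=\theta_0(1+\pi^2)/2\ne0$.

Assumption A.4 holds for every $D>1$. Otherwise $\|q\|_1=D$ and $N_q$ would be proportional to $\cos\pi x$, so (5) would give $q=1+\vartheta\cos\pi x$ with $\vartheta\ne0$. But then $N_q=q(q-q''-D^2)$ has a non-zero $\cos2\pi x$ component.

For $D<D_0$, Lemma 1 gives $\int p/q<1$, and hence $\int q/p>1$ by the Cauchy–Schwarz inequality. Thus $\int\dot\ell q=(1-\int q/p)/\theta_0\ne0$. Finally, $\langle p|\cdot\rangle$ is given by the bounded function $p-p''$. We conclude:

| Radius | Behaviour of $\hat\theta_{n,k}$ |
|---|---|
| $D>D_0$ | efficient |
| $D=D_0$ | converges at the exact rate $n^{-2/5}$ |
| $1<D<D_0$ | $\sqrt n$-asymptotically normal, and inefficient for every choice of $W$ |

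**Remark 15.** (i) The loss in Theorem 10(b) belongs to the binding function, not to the statistic $\hat p_n$. By (7), the normalized atomic part of $N_{\hat p_n}$ is $\mathbb P_n$, so $\hat p_n$ determines the sample whenever it is positive. Matching densities discards the multiplier, which is the one coordinate on which $\Pi$ is silent.

(ii) Theorem 12 does not cover the tangential case $a=0$, and it gives no limit law when (R) fails. Its condition on $k$ is weaker than those in GP, but is not claimed to be sharp.

## Appendix A: Proof of Proposition 2

(a) The function $P\log q=\inf_{\varepsilon>0}P\log(q+\varepsilon)$ is upper semicontinuous on the compact set $\mathcal P_D$, and it vanishes at $q=1$. So a maximizer $q$ exists, and $q>0$ $P$-a.e. Since $P\ge c\lambda$, strict concavity of the logarithm gives uniqueness.

For $\bar q\in\mathcal P_D$ and $0<\varepsilon\le1/2$, the functions $\varepsilon^{-1}\log(1+\varepsilon(\bar q/q-1))$ are bounded below and have non-positive $P$-integral. They increase to $\bar q/q-1$ as $\varepsilon\downarrow0$. Hence $P(\bar q/q)\le1$. So $\xi=q^{-1}P$ is a finite measure, and $q$ maximizes the linear functional $\xi$ over $\mathcal P_D$.

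The constant density satisfies both inequality constraints strictly. The Kuhn–Tucker theorem (Luenberger, 1969, Section 8.3) therefore provides $s\ge0$, $\alpha\in\mathbb R$ and a finite measure $\nu\ge0$ with $\nu q=0$ such that
$$\xi f+\nu f=\alpha\int f\,d\lambda+s\langle q|f\rangle\qquad(f\in H). \tag{18}$$
If $s=0$, multiplying by $q$ gives $P=q\lambda$, so $q\ge c$. Now let $s>0$, and suppose that $q$ has a zero in $[0,1]$.

*Case $t\le1$.* Take $f=(\varepsilon-q)_+$, which belongs to $H$ and has $\int f>0$. Since $f$ is a non-increasing function of $q$, we have $\langle q|f\rangle\le\int qf\le\varepsilon\int f$. Also $\xi f\ge(c/\varepsilon)\int f$. Then (18) gives $c/\varepsilon\le\alpha+s\varepsilon$, which is false for small $\varepsilon$.

*Case $t>1$.* It suffices to show that $q$ is Lipschitz. For then $\int1/q=\infty$, which contradicts $c\int1/q\le\xi1<\infty$. For $t>3/2$ this is the Sobolev embedding. For $1<t\le3/2$, (18) implies
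$$\Big|\int q'f'\,d\lambda+\mathcal E_{t-1}(q',f')\Big|\le C\|f\|_\infty\qquad(f\in H).$$
For $M>C$, take $f\in H$ with $f(0)=0$ and $f'=(q'-M)_+$. Then $\mathcal E_{t-1}(q',f')\ge0$ and $\|f\|_\infty=\int f'$. Hence $M\int f'\le C\int f'$, which forces $q'\le M$ a.e. The same argument applies to $-q'$.

(b) By compactness we may assume that $q_j\to\bar q\in\mathcal P_D$ uniformly. Since $\log\Pi(P)$ is continuous by (a), we have for every $\varepsilon>0$
$$P\log\Pi(P)=\lim P_j\log\Pi(P)\le\lim P_j\log(q_j+\varepsilon)=P\log(\bar q+\varepsilon).$$
Letting $\varepsilon\downarrow0$ and using uniqueness gives $\bar q=\Pi(P)$. ∎

## Appendix B: Proof of Proposition 7

In view of (13), it suffices to estimate $R$.

(a) For a finite signed measure, (S2) gives $R(s)\lesssim s^{-b}$. For a square-integrable function, $R$ is bounded, and it is bounded away from zero on $(0,1]$ because $p\not\equiv1$. An integrable function is the sum of a bounded function and a function of arbitrarily small $L^1$-norm. So in that case $R(s)=o(s^{-b})$.

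(b) By symmetry,
$$\mathcal E_t(p,g)=\lim_{\varepsilon\downarrow0}2\int g(x)\int_{|y-x|>\varepsilon}\frac{p(x)-p(y)}{|x-y|^{1+2t}}\,dy\,dx .$$
Let $\delta(x)=\min(x,1-x)$. On $|y-x|<\delta(x)$ the linear term of the Taylor expansion of $p$ integrates to zero. So the inner integral converges as $\varepsilon\downarrow0$, and it is bounded by $C\delta(x)^{1-2t}$ uniformly in $\varepsilon$. This bound is integrable for $t<1$, and (a) applies.

(c) If there are no boundary terms, use (a). Otherwise (S2) gives $R(s)\lesssim s^{-(2j+1)b}$. For the reverse bound, assume by symmetry that $\alpha_j\ne0$. Choose a smooth function $\chi$ on $[0,\infty)$ that vanishes outside $[0,1/2]$, with $\int\chi=0$ and $\chi^{(j)}(0)=1$. Put $g(x)=\chi(x/s^b)$. As $s\downarrow0$,
$$\|g\|_{(s)}^2\asymp s^b,\qquad|\langle p|g\rangle|\asymp s^{-jb}.$$
Hence $R(s)\asymp s^{-(2j+1)b}$, and (13) becomes $ns_n^2\asymp s_n^{j/t}$. ∎
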